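\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{\Large Over-Identification in Place of Cram\'er's Condition:\\ Bootstrap Refinements for 2SLS, Uniformly in the Outcome Distribution, at Almost Every First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When instruments identify different local average treatment effects (LATEs), bootstrapping the multiple-LATEs-robust $t$ statistic of two-stage least squares (2SLS) is recommended for its asymptotic refinements. The theory behind this advice assumes Cram\'er's condition, which binary data violate. I show that over-identification can take the place of that condition. Consider iid data and a fixed design with $q\geq2$ valid instruments that span at least two directions given the covariates, a nondegenerate treatment, and some individuals whose treatment does not respond to the instruments. For almost every vector of first-stage coefficients, the symmetric percentile-$t$ interval has coverage error $O(n^{-\gamma})$ for every $\gamma<3/2-1/(q+1)$, and $O(n^{-2})$ if $q\geq10$. These bounds are uniform over all outcome distributions, discrete or continuous, that obey given upper bounds on all moments and a given lower bound on the conditional variance. Examples with undercoverage of order $n^{-1/2}$ show that the result fails with one instrument, at some exceptional first stages, and when instrument validity is weakened to mean independence.
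\end{abstract}

\section{Introduction}

In the framework of Imbens and Angrist (1994), each instrument identifies the average treatment effect of its own compliers, and 2SLS combines these LATEs. Lee (2018) points out that the over-identified moment condition then has no solution, so that the conventional standard error is inconsistent. Using Hall and Inoue (2003), he supplies a standard error that is robust to multiple LATEs. His Remark 3 goes a step further and recommends bootstrapping the resulting $t$ statistic. It appeals to Lee (2014), where the symmetric percentile-$t$ interval has coverage error $O(n^{-2})$, compared with $O(n^{-1})$ for the normal critical value.

There is a gap in this last step. Like Hall (1988), Hall and Horowitz (1996), and Andrews (2002), Lee (2014) writes the statistic as a function of the sample mean of a vector $X$, and assumes Cram\'er's condition,
\begin{equation}
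\label{cramer}
\limsup_{|\lambda|\to\infty}|Ee^{i\lambda'X}|<1 .
\end{equation}
One binary coordinate is enough to violate \eqref{cramer}. In the leading LATE applications the instruments and the treatment are discrete, and the outcome, such as working for pay, is often discrete as well. The condition is not a technicality. For a binomial proportion the bootstrap loses its second-order accuracy (Singh, 1981), and coverage probabilities oscillate at order $n^{-1/2}$ (Brown, Cai, and DasGupta, 2002). A continuous outcome does not settle the matter either, if one wants a guarantee that is uniform over outcome distributions, because continuous distributions can be arbitrarily close to a lattice.

I show that over-identified 2SLS produces the missing smoothness by itself. Under Assumption 1 below, and for almost every first stage, the bootstrap interval has coverage error $o(n^{-1})$ with two or more instruments and $O(n^{-2})$ with ten or more. The error bound is uniform over a class of outcome distributions restricted only by instrument validity, moment bounds, and a variance bound. In particular, it is uniform over constant and heterogeneous effects. With one instrument the corresponding statement is false.

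Two features of the problem drive the result. First, 2SLS multiplies each outcome by a centered first-stage fitted value. With three or more instrument values, the ratios of these fitted values are generically irrational. Instrument validity forces always-takers and never-takers to have the same outcome distribution at every instrument value, and no single distribution stays on a lattice under two incommensurable rescalings. Second, the weights on the LATEs are estimated. To first order this produces Lee's correction to the variance. At second and third order it produces nonlinear terms whose rank grows with the number of instruments, and these damp the periodicity that remains.

Several lines of work weaken \eqref{cramer}. Bai and Rao (1991) and Wei, Hu, and Bai (2025) impose it conditionally on some coordinates. Bickel, G\"otze, and van Zwet (1986), Bentkus, G\"otze, and van Zwet (1997), and Bloznelis and G\"otze (2022) impose it on the influence function. Both versions fail when the data have finite support. Angst and Poly (2017) and Song (2019) use a polynomial weakening of \eqref{cramer} for the whole vector, which fails when any coordinate is binary. The uniform coverage bounds of Hall and Jing (1995) assume smooth distributions.

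The closest results concern linear statistics. Klartag and Sodin (2012) show that incommensurable weights improve the normal approximation of a sum under moment conditions alone. Decrouez and Hall (2013) use an irrational ratio to control the bootstrap for sums of lattice means up to errors of order $n^{-1+\delta}$. I take the arithmetic idea from these papers. The treatment of nonlinear terms adapts the Weyl-type symmetrization of G\"otze (1979, 1989), and the spacing argument for near-periods goes back to Esseen (1945). The contribution here is to show that the LATE model supplies what these methods need, uniformly in the outcome distribution, and to carry the argument to bootstrap coverage beyond order $n^{-1}$.

Section \ref{main} states the main result. Section \ref{why} isolates the properties of 2SLS behind it. Section \ref{fail} gives the counterexamples, and Section \ref{concl} concludes. All proofs are in the appendix.

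\section{Bootstrap for 2SLS}
\label{main}

Let $Y$ be the outcome, $D$ a scalar treatment, $W$ a vector of covariates including a constant, and $Z$ a vector of $q$ instruments. Write $V=(W',Z')'$. Each variable may be discrete or continuous. For a distribution $P$ of the data, let $\tilde Z$ be the residual from the linear projection of $Z$ on $W$. Let $\bpi$ be the coefficient on $Z$, and $r$ the residual, in the projection of $D$ on $V$. Put
\[
b=\tilde Z'\bpi,\qquad A=E[bY],\qquad B=E[b^{2}],\qquad \rho=A/B .
\]
Then $\rho$ is the 2SLS estimand. Let $e$ be the residual from projecting $Y-\rho D$ on $W$, and let $\bar e$ be the projection of $e$ on $V$. Define
\begin{equation}
\label{psi}
\psi=be+r\bar e,\qquad s^{2}=E[\psi^{2}] .
\end{equation}
The variable $\psi/B$ is the influence function for $\rho$ in Proposition 1 of Lee (2018). Its second term vanishes when the moment condition holds.

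Hats denote the same quantities computed under the empirical distribution $\hat P$ of $n$ iid observations. Thus $\hat\rho$ is 2SLS, and $\hat s^{2}/\hat B^{2}$ is Lee's multiple-LATEs-robust variance estimator. Stars denote quantities computed from $n$ iid draws from $\hat P$. The statistics are
\[
T=\frac{\sqrt n(\hat\rho-\rho)}{\hat s/\hat B},\qquad
T^{*}=\frac{\sqrt n(\hat\rho^{*}-\hat\rho)}{\hat s^{*}/\hat B^{*}} .
\]
They may be given any value when they are undefined. Let $c^{*}_{\alpha}$ be the $1-\alpha$ quantile of $|T^{*}|$ given the data. The symmetric percentile-$t$ interval covers $\rho$ when $|T|\leq c^{*}_{\alpha}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $x_{\alpha}=\Phi^{-1}(1-\alpha/2)$.

Let $U$ be the individual's compliance type, for example the vector of potential treatments. I call the joint distribution of $(W,Z,U,D)$ the \emph{design}. It does not change with $n$. An individual is a \emph{stayer} if $\Var(D|W,U)=0$. With a binary treatment, the stayers are the always-takers and never-takers.

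\begin{assumption}[Design]\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $V$ and $D$ have finite moments of all orders, and $E[VV']$ is nonsingular.
\item $D$ is a function of $(W,Z,U)$, and $Z$ is independent of $U$ given $W$.
\item There is a point $(w_{0},z_{0})$ in the support of $V$ such that $\Var(D|V)>0$ almost surely on $\{Z\neq z_{0}\}$.
\item With positive probability, the individual is a stayer and $E[\tilde Z\tilde Z'|W]$ has rank at least two.
\end{enumerate}
\end{assumption}

Part (iii) allows a control group with no access to the treatment. Part (iv) requires $q\geq2$. Without covariates it says only that $q\geq2$ and that stayers exist.

\begin{definition}[Outcome class]
Fix a design and positive constants $M_{0},M_{1},\ldots$. The class $\mathcal P$ consists of all distributions of $(W,Z,U,D,Y)$ with that design such that
\[
Y\perp Z\mid (W,U,D),\qquad \Var(Y|W,U,D)\geq 1/M_{0}\ \text{a.s.},\qquad E|Y|^{k}\leq M_{k}\ \ (k\geq1).
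\]
\end{definition}

The first requirement follows from the usual independence and exclusion assumptions. Monotonicity matters for the interpretation of $\rho$, but is not needed here.

\begin{proposition}
\label{P1}
Let Assumption 1 hold. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{q}$, containing $0$ and depending only on the distribution of $V$, with the following property. If $\bpi\notin\mathcal N$, then for every $\alpha\in(0,1)$ and every class $\mathcal P$ in Definition 1,
\begin{equation}
\label{result}
\sup_{P\in\mathcal P}\bigl|\Pr\nolimits_{P}(|T|\leq c^{*}_{\alpha})-(1-\alpha)\bigr|=O(n^{-\gamma})
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $q\geq2$ and $\gamma<\dfrac32-\dfrac1{q+1}$;
\item $q\geq10$ and $\gamma=2$.
\end{enumerate}
In the same cases, $\Pr_{P}(|T|\leq x_{\alpha})=1-\alpha+K_{P}/n+O(n^{-\gamma})$ uniformly over $\mathcal P$, where $K_{P}$ is a bounded Edgeworth coefficient.
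\end{proposition}

For $q=2$ any $\gamma<7/6$ is allowed, so the bootstrap already removes the term $K_{P}/n$. For $q\geq10$ the rate is the one known under Cram\'er's condition. No smoothing, randomization, or continuity correction is added to the procedure.

\begin{remark}[The exceptional set]
Call a real number $\theta$ \emph{Diophantine} if $\inf_{j\geq1}j^{1+\delta}\operatorname{dist}(j\theta,\mathbb Z)>0$ for every $\delta>0$. Almost every real number is Diophantine, by the Borel--Cantelli lemma. Suppose that there are no covariates and that the instruments indicate $q+1$ groups with mean treatments $p_{0},\ldots,p_{q}$. The proof shows that $\bpi\notin\mathcal N$ can then be replaced by the requirement that one ratio $(p_{z}-ED)/(p_{z'}-ED)$ be Diophantine.
\end{remark}

\begin{remark}[Binary outcomes and invalid instruments]
\label{binary}
Let $q\geq2$ and let only parts (i) and (iii) of Assumption 1 hold. Proposition \ref{P1} remains true, with another null set, for the class of all binary outcomes with $\Var(Y|V,D)\geq1/M_{0}$. The instruments need not be valid in this case. This is the relevant version for the employment regression of Angrist and Evans (1998).
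\end{remark}

\begin{remark}[Scope]
The quarter-of-birth design of Angrist and Krueger (1991), with year-of-birth controls, has $q=30$ and rank three in Assumption 1(iv). It therefore meets the rank and dimension requirements of case (b). However, Proposition \ref{P1} holds the design fixed and gives no protection against weak or many instruments. I do not claim that the exponent in (a) or the number ten in (b) is best possible.
\end{remark}

\section{Sources of Smoothness in 2SLS}
\label{why}

Let $X$ collect all monomials in $(V,D,Y)$ up to a fixed degree $d_{0}\geq4$, to be chosen in the appendix. Write $\mu_{P}$ and $\Sigma_{P}$ for its mean and covariance matrix. The matrix $\Sigma_{P}$ may be singular. The quantities $A$, $B$, and $s^{2}$ are rational functions of the mean of $X$. Define
\[
G_{P}(\mu)=A(\mu)-\rho(\mu_{P})B(\mu),\qquad\text{so that}\qquad T=\sqrt n\,G_{P}(\bar X)/s(\bar X).
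\]
The linear part of $G_{P}$ is $\nabla G_{P}(\mu_{P})'(X-\mu_{P})=\psi$; see \eqref{identity} below. The next proposition describes the first three derivatives of $G_{P}$.

\begin{proposition}
\label{P2}
Let Assumption 1 hold. There is a null set $\mathcal N$, containing $0$ and depending only on the distribution of $V$, such that the following holds if $\bpi\notin\mathcal N$. For every class $\mathcal P$ and every $\delta>0$, there are $c,C>0$ such that for all $P\in\mathcal P$:
\begin{enumerate}[label=(\alph*)]
\item For all real $\tau\neq0$,
\[
1-|Ee^{i\tau\psi}|^{2}\geq c\min(\tau^{2},|\tau|^{-2-2\delta}).
\]
\item Let $\xi_{1},\xi_{2},\xi_{3}$ be independent $N(0,\Sigma_{P})$ vectors, and let $R_{2}=2q+2$ and $R_{3}=3q$. For $k=2,3$ and $\lambda\geq1$,
\[
E\exp\bigl\{i\lambda\nabla^{k}G_{P}(\mu_{P})[\xi_{1},\ldots,\xi_{k}]\bigr\}\leq C\lambda^{-R_{k}+\delta}.
\]
\end{enumerate}
\end{proposition}

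Part (a) says that no outcome distribution in $\mathcal P$ can bring the influence function too close to a lattice. This is where instrument validity enters. It controls the characteristic function of $\sqrt nT$ only up to frequencies of about $n^{1/4}$, whereas an error of order $n^{-2}$ requires control up to $n^{3/2}$. Part (b) covers the rest. Its exponents do not deteriorate as the LATEs approach one another, which is why the result is uniform over the degree of heterogeneity.

\section{Failure of the Refinement}
\label{fail}

One family of examples shows the role of the three main hypotheses. Let there be no covariates other than the constant. Identify $Z$ with a group label in $\{0,\ldots,q\}$, where $q\geq1$, and use the group dummies as instruments. Group $z$ has probability $\nu_{z}>0$. Fix $p\in(0,1)$ and nonzero numbers $a_{0},\ldots,a_{q}$ with $\sum_{z}\nu_{z}a_{z}=0$. Let
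\begin{equation}
\label{example}
D=1\{U\leq p+\lambda a_{Z}\},\qquad Y=\varepsilon/a_{Z},
\end{equation}
where $U$ is uniform on $[0,1]$, $\varepsilon=\pm1$ with equal probabilities, and $Z,U,\varepsilon$ are independent.

\begin{proposition}
\label{P3}
For every $\alpha\in(0,1)$ there is $\lambda_{0}>0$ such that, in model \eqref{example} with any fixed $\lambda\in(0,\lambda_{0})$,
\[
\liminf_{n\to\infty}\sqrt n\,\bigl\{\Pr(|T|\leq c^{*}_{\alpha})-(1-\alpha)\bigr\}<0 .
\]
\end{proposition}

There are three consequences. First, take $q=1$, equal group probabilities, and $(a_{0},a_{1})=(-1,1)$. Then $Y$ is independent of $(Z,U)$ and the instrument is valid. The bootstrap undercovers at order $n^{-1/2}$, along a subsequence, for a whole interval of first-stage coefficients. Hence two is the smallest number of instruments for which a refinement holds at almost every first stage of every such design.

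Second, take $q=2$, $\nu=(\frac12,\frac14,\frac14)$, and $a=(-1,1,1)$. Assumption 1 holds and the instruments are valid. Hence the null set in Proposition \ref{P1} cannot be reduced to $\{0\}$, and the refinement asserted in Remark 3 of Lee (2018) needs a qualification.

Third, take $q\geq2$ and any $a$. Then $E[Y|Z,D]=0$, so the 2SLS moment condition holds, but the instrument may affect the scale of the outcome. The first stages covered by Proposition \ref{P3} include an initial segment of almost every ray in $\mathbb R^{q}$, and so do not form a null set. Hence validity in Definition 1 cannot be weakened to mean independence. To first order, heterogeneity can be handled like any other misspecification. At higher order, the distributional restrictions of the LATE model deliver a guarantee that even a correctly specified moment condition does not.

\section{Conclusion}
\label{concl}

Cram\'er's condition fails in the discrete designs for which the LATE framework was developed. For the fixed over-identified designs of Assumption 1, and for almost every first stage, the multiple-LATEs-robust bootstrap achieves an asymptotic refinement nevertheless. It does so uniformly over valid outcome distributions with bounded moments and nondegenerate conditional variance, and it attains the rate $n^{-2}$ with ten or more instruments. The exact worst-case rates for two to nine instruments remain open.

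\appendix
\section*{Appendix}
\section{Proofs of Propositions}

Auxiliary notation is local to each proof. The proof of Proposition \ref{P1} uses Proposition \ref{P2}, which is proved independently afterwards.

\subsection*{Proposition 1}

Fix a small $\delta>0$. Constants may depend on the design, $(M_{k})$, $\alpha$, $\gamma$, and $\delta$, but not on $n$, on $P\in\mathcal P$, or on the distribution $Q$ below. In an expression $n^{C\delta}$, the constant $C$ depends only on $q$. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$. In case (a) I assume $\gamma>1$, without loss of generality.

The denominators of $A$, $B$, and $s^{2}$ depend only on the design, and $s^{2}\geq E\Var(\psi|V,D)\geq B/M_{0}$. Hence $A$, $B$, $s$, $1/B$, and $1/s$ have uniformly bounded derivatives of each order on a ball of fixed radius around $\mu_{P}$.

\paragraph{Step 1: admissible distributions.}
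Let $\varphi_{Q}$ be the characteristic function of $X$ under $Q$. Write $\Sigma=\Sigma_{P}$, and let $\tilde X$ be the difference of two independent copies of $X$ under $P$. Put
\[
N(\lambda)=(1-|\varphi_{P}(\lambda)|^{2})^{1/2}=2^{-1/2}\|e^{i\lambda'\tilde X}-1\|_{L^{2}} .
\]
The function $N$ is even and subadditive, and $N(\lambda)\leq C|\lambda|$. Since $1-\cos y\geq y^{2}/4$ for $|y|\leq1$, the moment bounds give
\begin{equation}
\label{small}
N(\lambda)^{2}\geq\tfrac12\lambda'\Sigma\lambda-\text{negligible},\qquad |\lambda|\leq n^{-\delta/2}.
\end{equation}

By the Marcinkiewicz--Zygmund inequality, the sample mean of $|X|^{k}$ deviates from its expectation by more than $y$ with probability at most $C_{j,k}y^{-2j}n^{-j}$. Choose $y_{k}$ so that $C_{j,k}y_{k}^{-2j}\leq2^{-k}$ for all $j\leq k$, and put $M_{k}'=y_{k}+\sup_{\mathcal P}E|X|^{k}$. Outside an event of negligible probability, $E_{\hat P}|X|^{k}\leq M'_{k}$ for all $k$.

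The same inequality and a diagonal argument give a sequence $\ell_{n}=n^{o(1)}$, with $\ell_{n}\geq\log^{2}n$, that has the following property. Under any distribution obeying the bounds $M_{k}'$, a centered sum of $m\leq n$ copies of $X$ has norm above $\sqrt m\,\ell_{n}$ with negligible probability.

Call a distribution $Q$ of the data \emph{admissible} if it obeys the bounds $M'_{k}$, if $|\mu_{Q}-\mu_{P}|\leq\ell_{n}/\sqrt n$, and if
\begin{equation}
\label{adm}
1-|\varphi_{Q}(\lambda)|^{2}\geq\tfrac12N(\lambda)^{2}-\ell_{n}/n,\qquad|\lambda|\leq n .
\end{equation}
Clearly $P$ is admissible. So is $\hat P$, outside an event of negligible probability. To check \eqref{adm}, note that $1-|\varphi_{\hat P}(\lambda)|^{2}=(1-1/n)\mathcal U$, where $\mathcal U$ is a $U$-statistic with kernel $1-\cos\lambda'(X_{1}-X_{2})\in[0,2]$ and mean $N(\lambda)^{2}$. It is an average of means of $n'=\lfloor n/2\rfloor$ independent terms. Jensen's inequality and $e^{-y/2}\leq1-0.3y$ on $[0,2]$ give $Ee^{-n'\mathcal U/2}\leq e^{-0.3n'N(\lambda)^{2}}$. Therefore
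\[
\Pr(\mathcal U\leq0.6N(\lambda)^{2}-y)\leq e^{-n'y/2}.
\]
Take $y=\ell_{n}/(2n)$ and a union bound over a grid of mesh $n^{-2}$. Both sides of \eqref{adm} have bounded Lipschitz constants in $\lambda$, so the claim follows.

In Steps 2 to 4, the $X_{i}$ are iid from an admissible $Q$. Let $f$ be a real polynomial of degree at most six with $f(0)=0$. Assume that its coefficients are within $O(\ell_{n}/\sqrt n)$ of the corresponding Taylor coefficients of $G_{P}$ at $\mu_{P}$. Put
\[
F=nf(\bar X-\mu_{Q}),\qquad \sigma^{2}=\Var_{Q}(\nabla f(0)'X).
\]
Since $\sigma^{2}=s^{2}(\mu_{Q})+o(1)$, the number $\sigma$ is bounded away from zero.

\paragraph{Step 2: one block of observations.}

\begin{lemma}
\label{L1}
Let $m\leq n$ and $\zeta=m^{-1/2}\sum_{i\leq m}(X_{i}-\mu_{Q})$. Let $R$ be a real polynomial of degree at most six with coefficients $O(n^{-\delta/2})$. If $|\lambda|\leq n$ and $mN(\lambda)^{2}\geq n^{\delta}$, then $E\exp\{i\sqrt m\lambda'\zeta+iR(\zeta)\}$ is negligible.
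\end{lemma}

\begin{proof}
Replace $e^{iR(\zeta)}$ by the first $J$ terms of its power series. The expected error is $O(n^{-J\delta/2})$. What remains is a sum of $O(m^{6J})$ products, each involving at most $6J$ observations and having a bounded absolute moment. Integrating out the other observations bounds each contribution by $C|\varphi_{Q}(\lambda)|^{m-6J}$. As $m\geq n^{\delta}$, \eqref{adm} shows that this is at most $C\exp(-cn^{\delta})$. Finally, $J$ is arbitrary.
\end{proof}

\paragraph{Step 3: two or three blocks.}

\begin{lemma}
\label{L2}
Let $k\in\{2,3\}$ and $L\geq1$. Put
\[
m=\bigl\lfloor n^{-2\delta}\min(n,\,n^{2}L^{-2/(k-1)})\bigr\rfloor,\qquad h=Ln^{1-k}m^{k/2},
\]
and suppose that $m\geq1$. Let $S_{0}=\sum_{i>km}(X_{i}-\mu_{Q})$. If $|S_{0}|\leq\sqrt n\ell_{n}$ and $L\leq|\tau|\leq4L$, then
\[
|E(e^{i\tau F}|S_{0})|\leq Cn^{C\delta}h^{-R_{k}/2^{k-1}} .
\]
\end{lemma}

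\begin{proof}
We may assume $h\geq2n^{\delta}$, since otherwise the bound is trivial. The choice of $m$ ensures $h\leq\sqrt m\,n^{-\delta}$. Condition on $S_{0}$ throughout. Split the first $km$ observations into $k$ blocks, with normalized centered sums $\zeta_{1},\ldots,\zeta_{k}$ as in Lemma \ref{L1}. Then $\tau F=\Pi(\zeta_{1}+\cdots+\zeta_{k})$, where
\[
\Pi(v)=\tau nf\bigl((S_{0}+\sqrt m\,v)/n\bigr).
\]
Write $\mathcal T=\nabla^{k}G_{P}(\mu_{P})$. Then $\nabla^{k}\Pi(0)=(\tau/L)h\mathcal T+O(h\ell_{n}/\sqrt n)$, and the coefficients of $\Pi$ of degree above $k$ are $O(h/\sqrt n)$. Both error terms are $O(\ell_{n}n^{-\delta})$.

For $j<k$, let $\zeta_{j}^{\dagger}$ be an independent copy of $\zeta_{j}$, and put $\tilde\zeta_{j}=\zeta_{j}-\zeta_{j}^{\dagger}$. Let $\Delta_{j}$ take the difference between the values of a function at $\zeta_{j}$ and at $\zeta_{j}^{\dagger}$. For any real function $\Theta$ of these independent variables that does not involve $\zeta_j^\dagger$, the Cauchy--Schwarz inequality gives
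\[
|Ee^{i\Theta}|^{2}\leq E|E_{\zeta_{j}}e^{i\Theta}|^{2}=Ee^{i\Delta_{j}\Theta}.
\]
Applying this $k-1$ times,
\begin{equation}
\label{weyl}
|Ee^{i\tau F}|^{2^{k-1}}\leq E\exp\{i\Delta_{1}\cdots\Delta_{k-1}\Pi\}.
\end{equation}

Define the vector $\Lambda$ by $\Lambda'v=\mathcal T[\tilde\zeta_{1},\ldots,\tilde\zeta_{k-1},v]$. Outside a negligible event, all $\zeta_{j}$ and $\zeta_{j}^{\dagger}$ with $j<k$ have norm at most $\ell_{n}$. As a function of $\zeta_{k}$, the phase in \eqref{weyl} then equals
\[
\text{constant}+(\tau/L)h\Lambda'\zeta_{k}+R(\zeta_{k}),
\]
with $R$ as in Lemma \ref{L1}. Moreover, $\lambda=(\tau/L)h\Lambda/\sqrt m$ has norm at most $n^{-\delta/2}$ for large $n$. By Lemma \ref{L1} and \eqref{small}, the expectation over $\zeta_{k}$ is negligible unless $h^{2}\Lambda'\Sigma\Lambda\leq n^{2\delta}$. Put $h_{1}=hn^{-\delta}$. Up to a negligible term, \eqref{weyl} is thus at most
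\[
2E\exp\{-h_{1}^{2}\Lambda'\Sigma\Lambda/2\}
=2E\exp\{ih_{1}\mathcal T[\tilde\zeta_{1},\ldots,\tilde\zeta_{k-1},\xi_{k}]\},
\]
where $\xi_{k}\sim N(0,\Sigma)$ is independent of everything else.

Now replace the $\tilde\zeta_{j}$ by normal vectors, one at a time. Given the other arguments, the phase is $\sqrt m\lambda'\tilde\zeta_{j}$ for a new vector $\lambda$, and $|\lambda|\leq n^{-\delta/2}$ outside a negligible event. By \eqref{adm}, \eqref{small}, and $m\ell_{n}/n\to0$, the conditional expectation then satisfies
\[
0\leq|\varphi_{Q}(\lambda)|^{2m}\leq2\exp(-m\lambda'\Sigma\lambda/4).
\]
The right side is twice the conditional expectation obtained with $\xi_{j}/\sqrt2$ in place of $\tilde\zeta_{j}$, and that expectation is always nonnegative. Hence \eqref{weyl} is at most a negligible term plus
\[
8E\exp\{i2^{-(k-1)/2}h_{1}\mathcal T[\xi_{1},\ldots,\xi_{k}]\}.
\]
Proposition \ref{P2}(b) and $h\leq n$ complete the proof.
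\end{proof}

\paragraph{Step 4: the Edgeworth expansion.}

\begin{lemma}
\label{L3}
In cases (a) and (b) of Proposition \ref{P1}, uniformly in $y$,
\[
\Pr\nolimits_{Q}(F/\sqrt n\leq y)=\Psi(y)+O(n^{-\gamma}),\qquad
\Psi(y)=\Phi(y/\sigma)+\sum_{j=1}^{3}n^{-j/2}p_{j}(y/\sigma)\phi(y/\sigma).
\]
Here $p_{j}$ is a polynomial with $p_{j}(-y)=(-1)^{j+1}p_{j}(y)$. Its coefficients are polynomials in $1/\sigma$, the coefficients of $f$, and the moments under $Q$ of the coordinates on which $f$ depends.
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $L_{*}=n^{\gamma-1/2}$. Let $\omega$ be an independent random variable with a smooth density on $\mathbb R$ supported in $[-1,1]$, and let $\hat\omega$ be its characteristic function. The function $u\mapsto\Psi(u/\sqrt n)$ changes by $O(n^{-\gamma})$ over an interval of length $2/L_{*}$. It therefore suffices to compare the two distribution functions after convolving both with $\omega/L_{*}$. By Fourier inversion, we must bound, uniformly in $u$,
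\begin{equation}
\label{inv}
\int e^{-i\tau u}\,\hat\omega(\tau/L_{*})\bigl\{Ee^{i\tau F}-\hat\Psi(\tau\sqrt n)\bigr\}\frac{d\tau}{\tau},
\end{equation}
where $\hat\Psi$ is the Fourier--Stieltjes transform of $\Psi$.

Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $L_{0}=n^{3\delta-1/2}$, and insert in \eqref{inv} the partition
\[
1=\chi(\tau/L_{0})+\sum_{L=2^{j}L_{0},\ j\geq0}\{\chi(\tau/(2L))-\chi(\tau/L)\}.
\]

\emph{Low frequencies.} The first piece has $|t|\leq2n^{3\delta}$, where $t=\tau\sqrt n$. Here the formal Edgeworth calculation applies, and it uses only moments (Bhattacharya and Ghosh, 1978; Hall, 1992, Chapter 2). Specifically, with $\zeta=\sqrt n(\bar X-\mu_{Q})$,
\[
F/\sqrt n=\nabla f(0)'\zeta+\sum_{j=1}^{5}n^{-j/2}f_{j+1}(\zeta),
\]
where $f_{j}$ is homogeneous of degree $j$. Expand the exponential of $it$ times the nonlinear part to a high fixed order. The expectation of each resulting term is a derivative of $\exp\{n\mathcal K(v/\sqrt n)\}$ at $v=t\nabla f(0)$, where $\mathcal K$ is the logarithm of the characteristic function of $X-\mu_{Q}$. The function $\mathcal K$ has bounded derivatives of each order near zero. A second Taylor expansion gives, for some fixed $J$,
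\[
Ee^{itF/\sqrt n}=e^{-\sigma^{2}t^{2}/2}\Bigl\{1+\sum_{j=1}^{J}n^{-j/2}P_{j}(it)\Bigr\}+O(n^{-3}).
\]
The polynomials $P_{j}$ have bounded coefficients and vanish at zero. Each has the parity of $j$, because the calculation is unchanged when $(n^{-1/2},t,\zeta)$ all change sign. The terms with $j\leq3$ define $\hat\Psi$. For $|t|\leq n^{-3}$, both transforms are $1+O(|t|)$. Thus the first piece of \eqref{inv} is $O(n^{-2})$.

\emph{The other pieces.} In these, $\hat\Psi$ makes a negligible contribution. The pieces with $L>L_{*}n^{\delta}$ are negligible in total, since $\hat\omega$ decays faster than any power. This leaves $O(\log n)$ integrals
\[
I_{L}=\int k_{L}(\tau)Ee^{i\tau(F-u)}d\tau,
\]
where $k_{L}$ is supported in $L\leq|\tau|\leq4L$ and satisfies $|k_{L}^{(j)}|\leq C_{j}L^{-1-j}$ for $j\geq0$.

\emph{Frequencies $L\leq\sqrt n$.} Let $g=\nabla G_{P}(\mu_{P})$. Call $\tau$ \emph{resonant} if
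\[
N(\tau g)\leq(1+|\tau|)n^{2\delta-1/2}.
\]
I claim that $Ee^{i\tau F}$ is negligible for all other $\tau$ in this range. Take one block of size $m=\lfloor n^{1-\delta}/(1+|\tau|)\rfloor$, with normalized sum $\zeta$. Condition on the centered sum $S_{0}$ of the remaining observations, where we may assume $|S_{0}|\leq\sqrt n\ell_{n}$. Up to a constant, $\tau F=\sqrt m\lambda'\zeta+R(\zeta)$. Here $\lambda=\tau g+O(|\tau|\ell_{n}/\sqrt n)$, and $R$ has coefficients $O(|\tau|m/n)=O(n^{-\delta})$. If $\tau$ is not resonant, then $N(\lambda)\geq N(\tau g)/2$ and $mN(\lambda)^{2}\geq n^{\delta}$ for large $n$. Lemma \ref{L1} proves the claim.

Proposition \ref{P2}(a) says that $N(\tau g)\geq c\min(|\tau|,|\tau|^{-1-\delta})$. Hence no $\tau$ with $L_{0}\leq|\tau|\leq4n^{1/4-2\delta}$ is resonant for large $n$, and $I_{L}$ is negligible for $L\leq n^{1/4-2\delta}$.

For $n^{1/4-2\delta}<L\leq\sqrt n$, put $\eta=5Ln^{2\delta-1/2}$. If $\tau$ and $\tau'$ are resonant points of $[-4L,4L]$, subadditivity gives $N((\tau-\tau')g)\leq2\eta$. So either $|\tau-\tau'|\leq C\eta$ or $|\tau-\tau'|\geq c\eta^{-1/(1+\delta)}$. The resonant points in this interval therefore have measure at most
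\[
C\eta(1+L\eta^{1/(1+\delta)})\leq Cn^{C\delta}L^{3}/n .
\]
On them, Lemma \ref{L2} with $k=2$ gives $|Ee^{i\tau F}|\leq Cn^{C\delta}L^{-(q+1)}$. Consequently
\begin{equation}
\label{mid}
|I_{L}|\leq Cn^{C\delta-1}L^{1-q}\leq Cn^{C\delta-(q+3)/4}.
\end{equation}

\emph{Frequencies $L>\sqrt n$.} Take $m$, $h$, and $S_{0}$ as in Lemma \ref{L2}. Integration by parts shows that $\int k_{L}(\tau)e^{i\tau(F-u)}d\tau$, which is always bounded, is negligible when $|F-u|>n^{\delta}$. Also, $|F-\nabla f(0)'S_{0}|\leq C\ell_{n}^{2}\sqrt m$ outside a negligible event. So only values of $S_{0}$ with $|\nabla f(0)'S_{0}-u|\leq2n^{\delta}\sqrt m$ contribute to $I_{L}$. By the Berry--Esseen theorem, these have probability at most $Cn^{\delta}\sqrt{m/n}$. Lemma \ref{L2} now gives
\[
|I_{L}|\leq Cn^{C\delta}\sqrt{m/n}\;h^{-R_{k}/2^{k-1}} .
\]
Write $L=n^{a}$. The bound is $Cn^{C\delta-\beta(a)}$, with $\beta(a)$ as follows. The entries for $m$ and $h$ ignore factors $n^{O(\delta)}$.
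\begin{center}
\begin{tabular}{ccccc}
\toprule
$k$ & range & $m$ & $h$ & $\beta(a)$\\
\midrule
2 & $1/2\leq a<1$ & $n^{2-2a}$ & $n^{1-a}$ & $1/2+q(1-a)$\\
3 & $1/2\leq a\leq1$ & $n$ & $n^{a-1/2}$ & $3q(a-1/2)/4$\\
3 & $1\leq a<2$ & $n^{2-a}$ & $n^{1-a/2}$ & $(a-1)/2+3q(2-a)/8$\\
\bottomrule
\end{tabular}
\end{center}
We need these bounds for $a\leq\gamma-1/2+\delta$.

In case (a), take $\delta$ so small that $a\leq q/(q+1)$. The first row gives $\beta(a)\geq3/2-1/(q+1)>\gamma$. In \eqref{mid}, $(q+3)/4\geq3/2-1/(q+1)>\gamma$ as well.

In case (b), $(q+3)/4>2$. For $a\leq4/5$ the first row gives $\beta(a)\geq5/2$. For $4/5\leq a\leq1$ the second row gives $\beta(a)\geq9/4$. For $1\leq a\leq3/2+\delta$ the third row gives $\beta(a)\geq1/4+3q/16-C\delta\geq17/8-C\delta$.

In each range used, $m$ is at least a positive power of $n$ when $\delta$ is small. All the exponents exceed $\gamma$ strictly. So the sum of the $|I_{L}|$ is $O(n^{-\gamma})$ for small enough $\delta$.
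\end{proof}

\paragraph{Step 5: coverage.}
This step follows the parity argument of Hall (1988). Under an admissible $Q$, the $t$ statistic is $T=\sqrt nG_{Q}(\bar X)/s(\bar X)$. For $Q=\hat P$ this is $T^{*}$. Let $\vartheta$ be a function with bounded derivatives of each order near $\mu_{P}$. Put $s_{\eta}=s(1+\eta\vartheta)$ and $\epsilon=n^{-1/2}$. For $x$ in a compact set and $\eta\in\{0,1/n\}$, the event $T\leq x(1+\eta\vartheta(\bar X))$ is, outside a negligible event, the same as
\[
\sqrt n\bigl[G_{Q}(\bar X)-\epsilon x\{s_{\eta}(\bar X)-s_{\eta}(\mu_{Q})\}\bigr]\leq xs_{\eta}(\mu_{Q}).
\]
Replace the bracket by its Taylor polynomial $f$ of degree six at $\mu_{Q}$. This changes the left side by $O(\ell_{n}^{7}n^{-3})$ outside a negligible event. The polynomial $f$ meets the conditions of Step 1. By Lemma \ref{L3}, the probability of the event is $H(\epsilon,x,\eta)+O(n^{-\gamma})$, where $H$ is the corresponding $\Psi$ evaluated at $xs_{\eta}(\mu_{Q})$.

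Now treat $\epsilon$ and $\eta$ as free variables near zero. The function $H$ is smooth, with uniformly bounded derivatives. At $\epsilon=0$ we have $\sigma=s(\mu_{Q})$ exactly, because \eqref{psi} is the variance of the influence function under every $Q$. This is where the multiple-LATEs-robust standard error is needed. Thus $H(0,x,\eta)=\Phi(x(1+\eta\vartheta(\mu_{Q})))$.

The polynomial $f$ depends on $(\epsilon,x)$ only through $\epsilon x$. The parity of the $p_{j}$ therefore gives $H(\epsilon,-x,\eta)=1-H(-\epsilon,x,\eta)$, so that $H(\epsilon,x,\eta)-H(\epsilon,-x,\eta)$ is even in $\epsilon$. Taylor's theorem yields, for $x>0$ and $\eta\in\{0,1/n\}$,
\begin{equation}
\label{two}
\Pr\nolimits_{Q}\bigl\{|T|\leq x(1+\eta\vartheta(\bar X))\bigr\}
=2\Phi\bigl(x(1+\eta\vartheta(\mu_{Q}))\bigr)-1+\frac{K(x,Q)}{n}+O(n^{-\gamma}),
\end{equation}
where $K(x,Q)=\partial_{\epsilon}^{2}H(0,x,0)$. Taking $Q=P$ and $\eta=0$ proves the last assertion of the proposition.

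The coefficient $K$ does not involve $\vartheta$. It is a smooth function of $x$ and of finitely many moments of the monomials of degree at most four. Choose $d_{0}$ so large that all these moments are coordinates of $\mu_{Q}$, and set
\[
\vartheta(\mu_{Q})=-\frac{K(x_{\alpha},Q)}{2x_{\alpha}\phi(x_{\alpha})}.
\]
Apply \eqref{two} with $Q=\hat P$ and $\eta=0$. Whenever $\hat P$ is admissible,
\[
|c^{*}_{\alpha}-x_{\alpha}(1+\vartheta(\bar X)/n)|\leq Cn^{-\gamma}
\]
with a nonrandom $C$. Up to a negligible term, the coverage probability therefore lies between the two values of \eqref{two} with $Q=P$, $\eta=1/n$, and $x=x_{\alpha}\pm2Cn^{-\gamma}$. Both equal
\[
1-\alpha+\frac{2x_{\alpha}\phi(x_{\alpha})\vartheta(\mu_{P})+K(x_{\alpha},P)}{n}+O(n^{-\gamma})=1-\alpha+O(n^{-\gamma}).
\]
This proves \eqref{result}.\qed

\subsection*{Proposition 2}

\paragraph{Part (a).}
Let $Z^{\dagger}$ be a second draw from the distribution of $Z$ given $W$, conditionally independent of all other variables. Define $\tilde Z^{\dagger}$ and $b^{\dagger}=\tilde Z^{\dagger\prime}\bpi$ accordingly. For linearly independent $x,y\in\mathbb R^{q}$, the ratio $y'\bpi/x'\bpi$ is defined and Diophantine for almost every $\bpi$. By Fubini's theorem, there is a null set $\mathcal N\ni0$, depending only on the distribution of $V$, such that for $\bpi\notin\mathcal N$ the ratio $b^{\dagger}/b$ is almost surely Diophantine on the event that $\tilde Z$ and $\tilde Z^{\dagger}$ are linearly independent.

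By Assumption 1(ii) and (iv), there is then $C_{0}$ for which the following event $\mathcal E$ has probability $p_{0}>0$. The individual is a stayer, $|b|$ and $|b^{\dagger}|$ lie in $[1/C_{0},C_{0}]$, and
\[
\operatorname{dist}(jb^{\dagger}/b,\mathbb Z)\geq j^{-1-\delta}/C_{0}\qquad\text{for all }j\geq1 .
\]
The event $\mathcal E$ involves only the design. On it,
\begin{equation}
\label{cos}
2-\cos tb-\cos tb^{\dagger}\geq c\min(t^{2},|t|^{-2-2\delta})\qquad(t\neq0).
\end{equation}
To see this, write $tb=2\pi(j+y)$ and $tb^{\dagger}=2\pi(j'+y')$, with integers $j,j'$ and $|y|,|y'|\leq1/2$. The left side of \eqref{cos} is at least $8(y^{2}+y'^{2})$. If $j=0$, then $|y|\geq c|t|$. Otherwise $1\leq|j|\leq C|t|$, and $|jb^{\dagger}/b-j'|\leq C_{0}^{2}|y|+|y'|$.

For a stayer, $D$ is a function of $(W,U)$. By Definition 1, the distribution of $Y$ given $(W,U,Z)$ then does not depend on $Z$. Let $\tilde Y$ be the difference of two independent draws from this distribution, taken independently of $(Z,Z^{\dagger})$ given $(W,U)$. The variable $\psi$ equals $bY$ plus a function of $(V,D)$. Hence
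\begin{align*}
1-|Ee^{i\tau\psi}|^{2}=\Var(e^{i\tau\psi})
&\geq E\Var(e^{i\tau bY}|V,U)\\
&\geq E\bigl[1\{\text{stayer}\}(1-\cos\tau b\tilde Y)\bigr]\\
&\geq\tfrac12E\bigl[1_{\mathcal E}(2-\cos\tau b\tilde Y-\cos\tau b^{\dagger}\tilde Y)\bigr].
\end{align*}
We have $E[1_{\mathcal E}\tilde Y^{2}]\geq2p_{0}/M_{0}$ and $E[1_{\mathcal E}\tilde Y^{4}]\leq16M_{4}$. Put $C_{1}=32M_{0}M_{4}/p_{0}$. The values $\tilde Y^{2}<1/M_{0}$ and $\tilde Y^{2}>C_{1}$ together contribute at most $3p_{0}/(2M_{0})$ to the first of these expectations. So the event $\mathcal E\cap\{1/M_{0}\leq\tilde Y^{2}\leq C_{1}\}$ has probability at least $p_{0}/(2M_{0}C_{1})$. Applying \eqref{cos} on that event, with $t=\tau\tilde Y$, proves (a).

For Remark \ref{binary}, use instead $\Var(e^{i\tau bY}|V,D)=2\Var(Y|V,D)(1-\cos\tau b)$, and take $b^{\dagger}$ from an independent copy of $V$. Nothing else in the proofs of Propositions \ref{P1} and \ref{P2} uses validity or stayers.

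\paragraph{Part (b): an exact expansion.}
Let $\Delta$ be a signed measure of total mass zero, and write $\Delta[\cdot]$ for integration against it. With $Y^{\circ}=Y-\rho(\mu_P)D$, the value of $G_{P}$ at a distribution $Q$ is
\[
E_{Q}[DV']E_{Q}[VV']^{-1}E_{Q}[VY^{\circ}]-E_{Q}[DW']E_{Q}[WW']^{-1}E_{Q}[WY^{\circ}].
\]
Under $P$, the residuals of $(D,Y^{\circ})$ are $(r,e-\bar e)$ after projection on $V$, and $(r+b,e)$ after projection on $W$. Substituting these decompositions, and noting that $(r+b)e-r(e-\bar e)=\psi$, gives
\begin{align}
\label{identity}
G_{P}(\mu_{P}+\Delta[X])=\Delta[\psi]&+\Delta[rV']\{E[VV']+\Delta[VV']\}^{-1}\Delta[V(e-\bar e)]\\
\nonumber&-\Delta[(r+b)W']\{E[WW']+\Delta[WW']\}^{-1}\Delta[We].
\end{align}
Define the linear functions
\begin{align*}
u_{V}&=V'E[VV']^{-1}\Delta[Vr], & v_{V}&=V'E[VV']^{-1}\Delta[V(e-\bar e)],\\
u_{W}&=W'E[WW']^{-1}\Delta[W(r+b)], & v_{W}&=W'E[WW']^{-1}\Delta[We].
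\end{align*}
The quadratic and cubic terms of \eqref{identity} are
\begin{equation}
\label{G23}
G_{2}=E[u_{V}v_{V}]-E[u_{W}v_{W}],\qquad G_{3}=-\Delta[u_{V}v_{V}]+\Delta[u_{W}v_{W}].
\end{equation}

\paragraph{Choice of directions.}
Let $w$ range over a fixed finite-dimensional space of mean-zero polynomials in $V$. Let $\mathbf u,\mathbf v\in\mathbb R^{q}$ and $v_{0}\in\mathbb R$. Take $d\Delta=S\,dP$ with
\[
S=w+V'\kappa_{1}(D-E[D|V])+V'\kappa_{2}(Y-E[Y|V,D]).
\]
Choose $\kappa_{1}$, linearly in $\mathbf u$, to solve $E[VV'\Var(D|V)]\kappa_{1}=E[V(Z-z_{0})']\mathbf u$. A solution exists by Assumption 1(iii). Indeed, any $y$ in the kernel of the matrix has $y'V=0$ almost surely on $\{Z\neq z_{0}\}$, and so is orthogonal to the right side.

Since $E[VV'\Var(Y|V,D)]\geq E[VV']/M_{0}$, we can next choose $\kappa_{2}$, linearly in all the parameters, to give $v_{V}$ any desired value. With $\Pi_{W}$ denoting projection on $W$, we obtain
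\begin{equation}
\label{dirs}
\begin{aligned}
u_{V}&=(Z-z_{0})'\mathbf u+V'E[VV']^{-1}E[wVr], & v_{V}&=\tilde Z'\mathbf v+v_{0},\\
u_{W}&=\Pi_{W}(u_{V}+wb), & v_{W}&=v_{0}+\Pi_{W}(w\bar e).
\end{aligned}
\end{equation}
If $\theta$ is the vector of parameters, then $S=\theta'\mathbf S$ with $E|\mathbf S|^{2}\leq C$ uniformly over $\mathcal P$. Also $\Delta[X]=J\theta$, where $J=\Cov(X,\mathbf S)$. The Cauchy--Schwarz inequality gives $\Sigma_{P}\geq JJ'/C$.

The expectation in (b) cannot decrease when the covariance matrix of one $\xi_{j}$ is made smaller. This is because, given the other arguments, it has the form $\exp(-y'\Sigma_{P}y/2)$. After rescaling $\lambda$, it therefore suffices to prove (b) with $\xi_{j}=J\theta_{j}$, where the $\theta_{j}$ are independent standard normal vectors. I use the following bound, which comes from the usual Gaussian integral. For independent standard normal vectors $x,y$, a real square matrix $M$, and a real affine function $l$,
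\begin{equation}
\label{gauss}
|E\exp\{ix'My+il(x,y)\}|\leq\det(I+M'M)^{-1/2}\leq\min(1,|\det M|^{-1}).
\end{equation}

\paragraph{The case $k=2$.}
Take $w=tb$ with $t\in\mathbb R$, and let $\Omega=E[\tilde Z\tilde Z']$. By \eqref{G23} and \eqref{dirs}, for some vector $c_{0}$,
\[
G_{2}=(\Omega\mathbf u+tc_{0})'\mathbf v-Btv_{0}+\text{a quadratic form in }(\mathbf u,t).
\]
Its Hessian in the $2q+2$ variables $(\mathbf u,t,\mathbf v,v_{0})$ has determinant of absolute value $(B\det\Omega)^{2}$. This is positive and depends only on the design. So \eqref{gauss} gives the bound $C\lambda^{-(2q+2)}$.

\paragraph{The case $k=3$.}
For independent copies $V_{1},\ldots,V_{q}$ of $V$, expanding the determinants gives
\[
E\bigl[\det(Z_{1}-z_{0},\ldots,Z_{q}-z_{0})\det(\tilde Z_{1},\ldots,\tilde Z_{q})\bigr]=q!\det\Omega\neq0 .
\]
Fix support points $V_{1},\ldots,V_{q}$ at which both determinants are nonzero, and let $V_{0}=(w_{0}',z_{0}')'$. Then $u_{j}=(Z_{j}-z_{0})'\mathbf u$ and $v_{j}=\tilde Z_{j}'\mathbf v$, for $1\leq j\leq q$, are coordinates for $\mathbf u$ and $\mathbf v$.

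The range of the covariance matrix of a random vector contains all differences of its support points. Applying this to the entries of $VV'$ gives mean-zero quadratic polynomials $h_{j}(V)$ with $E[h_{j}VV']=V_{j}V_{j}'-V_{0}V_{0}'$. Take $w=\sum_{j}t_{j}h_{j}$ and $v_{0}=0$, and use $\theta=(t_{j},u_{j},v_{j})_{j\leq q}$. Since $(Z-z_{0})'\mathbf u$ vanishes at $V_{0}$, \eqref{G23} and \eqref{dirs} give
\[
G_{3}=-\sum_{j=1}^{q}t_{j}u_{j}v_{j}+\text{terms of degree at most one in }(\mathbf u,\mathbf v).
\]

Evaluate the third derivative at $\theta_{1},\theta_{2},\theta_{3}$, and condition on their $t$-coordinates $t_{j1},t_{j2},t_{j3}$. What remains is an affine function plus a sum over $j$ of bilinear forms in $(u_{j1},u_{j2},u_{j3})$ and $(v_{j1},v_{j2},v_{j3})$. The $j$th form has matrix
\[
-\begin{pmatrix}0&t_{j3}&t_{j2}\\t_{j3}&0&t_{j1}\\t_{j2}&t_{j1}&0\end{pmatrix},
\]
whose determinant is $-2t_{j1}t_{j2}t_{j3}$. By \eqref{gauss}, for every $a\in(0,1)$ the expectation in (b) is at most
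\[
\prod_{j=1}^{q}E|2\lambda^{3}t_{j1}t_{j2}t_{j3}|^{-a}=C_{a}\lambda^{-3qa}.
\]
Taking $a$ close to one completes the proof.\qed

\subsection*{Proposition 3}

Write $p_{z}=p+\lambda a_{z}$ and $b_{z}=\lambda a_{z}$, and let $\mathbf b=(b_{0},\ldots,b_{q})'$. The statistics are unchanged by a positive rescaling of $Y$, so take $Y=\varepsilon/b_{Z}$. Then $\rho=0$, $\psi=\varepsilon$, and $s=1$. Let $P$ be the distribution of $(Z,D,\varepsilon)$, viewed as a finite vector.

\paragraph{A stochastic expansion.}
Let $\xi$ be a signed measure of mass zero. Let $\zeta\in\mathbb R^{q+1}$ and $\beta\in\mathbb R$ be the derivatives of $\mathbf b$ and $\log B$ at $P$ in the direction $\xi$. Put
\[
\eta_{z}=\xi[Y1\{Z=z\}],\qquad t=\xi[\varepsilon]=\mathbf b'\eta,\qquad\kappa_{z}=\nu_{z}/b_{z}.
\]
At $Q=P+\xi/\sqrt n$, Taylor's theorem gives
\[
nA=\sqrt n\,t+\zeta'\eta+O(|\xi|^{3}/\sqrt n),\qquad s=1+\kappa'\zeta/\sqrt n+O(|\xi|^{2}/n).
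\]
The second formula uses $\psi^{2}=1$, and the fact that the derivative of $\psi$ is $\zeta_{Z}Y$ plus a function of $(Z,D)$.

Suppose $|\xi|\leq\log n$, and draw $n$ observations from $Q$. Write their empirical distribution as $Q+\xi^{*}/\sqrt n$, and use stars for the linear functionals above evaluated at $\xi^{*}$. Outside a negligible event $|\xi^{*}|\leq\log n$, and the $t$ statistic centered at the estimand of $Q$ satisfies
\begin{gather*}
\sqrt nT=L+J+O(n^{-1/2}\log^{3}n),\qquad L=\sqrt n\,t^{*}=\sum_{i}(\varepsilon_{i}-E_{Q}\varepsilon),\\
J=(\zeta+\zeta^{*})'(\eta^{*}-\kappa t^{*})+\zeta^{*\prime}\eta-t\beta^{*}.
\end{gather*}
The case $\xi=0$ gives the sample statistic, and the case $Q=\hat P$ gives the bootstrap statistic.

Let $J_{\xi}$ denote $J$ with $\xi^{*}$ replaced by the Gaussian limit of the empirical process under $P$. In that limit $t^{*}$, $\eta^{*}-\kappa t^{*}$, and $(\zeta^{*},\beta^{*})$ are independent. In particular $EJ_{\xi}=0$. Also $\mathbf b'(\eta^{*}-\kappa t^{*})=0$.

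Two facts about $J_{\xi}$ are needed. First, let $g=b_{Z}(D-p_{Z})/\{p_{Z}(1-p_{Z})\}$ and $\Lambda=Eg^{2}=O(\lambda^{2})$. Adding the measure $g\,dP$ to $\xi^{*}$ adds $\mathbf b$ to $\zeta^{*}$ and $2$ to $\beta^{*}$, and leaves $\eta^{*}$ unchanged. It therefore adds $\mathbf b'\eta-2t=-t$ to $J$. The Gaussian $\xi^{*}$ has an independent $N(0,1/\Lambda)$ coordinate along $g\,dP$. Hence
\begin{equation}
\label{damp}
|Ee^{iyJ_{\xi}}|\leq\exp\{-y^{2}t^{2}/(2\Lambda)\}.
\end{equation}

Second, $J_{0}=\zeta^{*\prime}(\eta^{*}-\kappa t^{*})$ is the inner product of independent centered normal vectors, whose covariance matrices are $O(1)$ and $O(\lambda^{-2})$. It is symmetric, and
\begin{equation}
\label{amp}
E\cos\pi J_{0}=\det\{I+\pi^{2}\Var(\zeta^{*})\Var(\eta^{*}-\kappa t^{*})\}^{-1/2}\geq c\lambda^{q+1}
\end{equation}
with $c$ independent of small $\lambda$. It also has no atoms. Indeed, the support of $\eta^{*}-\kappa t^{*}$ is the orthogonal complement of $\mathbf b$. The support of $\zeta^{*}$ contains the constant vectors, obtained by perturbing $\nu$, and these are not parallel to $\mathbf b$.

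\paragraph{The lattice term.}
The variable $L$ lives on a lattice $l_{0}+2\mathbb Z$. Given a value of $L$ of order $\sqrt n$, the observations with $\varepsilon=1$ and those with $\varepsilon=-1$ form two independent multinomial samples. The conditional mean and covariance of $(\zeta^{*},\beta^{*},\eta^{*}-\kappa t^{*})$ differ from those of its Gaussian limit by $O(n^{-1/2}\log^{2}n)$. By the multivariate Berry--Esseen theorem, the conditional distribution of $J$ is within L\'evy distance $O(n^{-c})$ of that of $J_{\xi}$, for some $c>0$.

Outside a negligible event $|J|\leq C\log^{2}n$. So the event $L+J\leq x\sqrt n$ depends on $J$ for only $O(\log^{2}n)$ values of $L$, each of probability $O(n^{-1/2})$. For bounded $x$ we may therefore replace $J$ by a copy of $J_{\xi}$ independent of $L$. The cost is a shift of $o(1)$ in the threshold $x\sqrt n$, and an error of $o(n^{-1/2})$ in the probability.

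Esseen's (1945) expansion for the binomial distribution is uniform for success probabilities near $1/2$. Since $E_{Q}\varepsilon=O(n^{-1/2}\log n)$, it reads
\[
\Pr(L\leq y)=\Phi(y/\sqrt n)+n^{-1/2}\phi(y/\sqrt n)\,\mathcal S(y-l_{0})+o(n^{-1/2}).
\]
Here $\mathcal S$ has period two and equals $1-y$ on $[0,2)$. Its Fourier series is $(2/\pi)\sum_{k\geq1}k^{-1}\sin\pi ky$. Put $\sigma_{\xi}(y)=E\mathcal S(y-J_{\xi})$. The function $\sigma_{0}$ is continuous and odd. By \eqref{damp}, the functions $\sigma_{\xi}$ with $|t|\geq x_{\alpha}/2$ are equicontinuous and bounded in absolute value by
\[
d_{\lambda}=\frac2\pi\sum_{k\geq1}\frac1k\exp\Bigl\{-\frac{\pi^{2}k^{2}x_{\alpha}^{2}}{8\Lambda}\Bigr\}.
\]
Recall that $EJ_{\xi}=0$, and note that $EJ_{\xi}^{2}=O(\log^{2}n)$. For $\xi=0$, and uniformly over $|\xi|\leq\log n$ with $|t|\geq x_{\alpha}/2$, we obtain for bounded $x$
\begin{equation}
\label{saw}
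\Pr\nolimits_{Q}(T\leq x)=\Phi(x)+n^{-1/2}\phi(x)\sigma_{\xi}(x\sqrt n-l_{0})+o(n^{-1/2}).
\end{equation}

\paragraph{Undercoverage.}
Let $x_{n}=x_{\alpha}+2d_{\lambda}/\sqrt n$. Take $Q=\hat P$, for which $|\xi|\leq\log n$ outside a negligible event. If $|t|\geq x_{\alpha}/2$, then \eqref{saw} shows that the bootstrap probability of $|T^{*}|\leq x_{n}$ is at least
\[
1-\alpha+2\phi(x_{\alpha})d_{\lambda}/\sqrt n+o(n^{-1/2}).
\]
So $c^{*}_{\alpha}\leq x_{n}$ for large $n$. If $|t|<x_{\alpha}/2$, the sample statistic $T=t+o(1)$ satisfies $|T|\leq x_{n}$ anyway. In both cases, coverage implies $|T|\leq x_{n}$.

Now apply \eqref{saw} with $\xi=0$ and $n$ even, so that $l_{0}=0$:
\[
\sqrt n\{\Pr(|T|\leq c^{*}_{\alpha})-(1-\alpha)\}\leq2\phi(x_{\alpha})\{2d_{\lambda}+\sigma_{0}(x_{\alpha}\sqrt n+2d_{\lambda})\}+o(1).
\]
Along even $n$, the numbers $x_{\alpha}\sqrt n$ diverge with increments tending to zero, so they approach every point modulo two infinitely often. Since $\sigma_{0}$ is odd and
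\[
\int_{0}^{2}\sigma_{0}(y)\sin\pi y\,dy=\frac2\pi E\cos\pi J_{0},
\]
inequality \eqref{amp} gives $\min\sigma_{0}\leq-c\lambda^{q+1}/\pi$. On the other hand, $d_{\lambda}=O(e^{-c'/\lambda^{2}})$ for some $c'>0$. Thus $2d_{\lambda}+\min\sigma_{0}<0$ for all sufficiently small $\lambda$, which proves the proposition.\qed

\small
\section*{References}
\begin{enumerate}[leftmargin=0in,itemsep=1pt]
\item[] Andrews, D. W. K. (2002). Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. Econometrica, 70(1), 119--162.
\item[] Angrist, J. D. and Evans, W. N. (1998). Children and their parents' labor supply: Evidence from exogenous variation in family size. American Economic Review, 88(3), 450--477.
\item[] Angrist, J. D. and Krueger, A. B. (1991). Does compulsory school attendance affect schooling and earnings? Quarterly Journal of Economics, 106(4), 979--1014.
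\item[] Angst, J. and Poly, G. (2017). A weak Cram\'er condition and application to Edgeworth expansions. Electronic Journal of Probability, 22(59), 1--24.
\item[] Bai, Z. D. and Rao, C. R. (1991). Edgeworth expansion of a function of sample means. Annals of Statistics, 19(3), 1295--1315.
\item[] Bentkus, V., G\"otze, F., and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. Annals of Statistics, 25(2), 851--896.
\item[] Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. Annals of Statistics, 6(2), 434--451.
\item[] Bickel, P. J., G\"otze, F., and van Zwet, W. R. (1986). The Edgeworth expansion for $U$-statistics of degree two. Annals of Statistics, 14(4), 1463--1484.
\item[] Bloznelis, M. and G\"otze, F. (2022). Edgeworth approximations for distributions of symmetric statistics. Probability Theory and Related Fields, 183, 1153--1235.
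\item[] Brown, L. D., Cai, T. T., and DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. Annals of Statistics, 30(1), 160--201.
\item[] Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. Bernoulli, 19(4), 1268--1293.
\item[] Esseen, C.-G. (1945). Fourier analysis of distribution functions. Acta Mathematica, 77, 1--125.
\item[] G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 50, 333--355.
\item[] G\"otze, F. (1989). Edgeworth expansions in functional limit theorems. Annals of Probability, 17(4), 1602--1634.
\item[] Hall, A. R. and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics, 114(2), 361--394.
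\item[] Hall, P. (1988). On symmetric bootstrap confidence intervals. Journal of the Royal Statistical Society B, 50(1), 35--45.
\item[] Hall, P. (1992). The Bootstrap and Edgeworth Expansion. Springer.
\item[] Hall, P. and Horowitz, J. L. (1996). Bootstrap critical values for tests based on generalized-method-of-moments estimators. Econometrica, 64(4), 891--916.
\item[] Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. Annals of Statistics, 23(2), 363--375.
\item[] Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. Econometrica, 62(2), 467--475.
\item[] Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. Theory of Probability and Its Applications, 56(3), 403--419.
\item[] Lee, S. (2014). Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. Journal of Econometrics, 178(3), 398--413.
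\item[] Lee, S. (2018). A consistent variance estimator for 2SLS when instruments identify different LATEs. Journal of Business \& Economic Statistics, 36(3), 400--410.
\item[] Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. Annals of Statistics, 9(6), 1187--1195.
\item[] Song, K. (2019). A uniform-in-$P$ Edgeworth expansion under weak Cram\'er conditions. arXiv:1806.01431.
\item[] Wei, Y., Hu, J., and Bai, Z. (2025). A general partial Cram\'er's condition for Edgeworth expansion of a function of sample means with applications. arXiv:2511.01603.
\end{enumerate}

\end{document}
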